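# Low-degree transformations that preserve the optimal basis of a linear program are rescalings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear programs with $m$ equations and $n$ nonnegative variables can be grouped by their optimal bases. We prove that this partition is rigid. Let $m,n-m\ge 24$. A rational map or polynomial vector field that preserves the optimal basis and has degree below $\binom nm^{1/11}/n^C$, with $C$ an absolute constant, can only rescale the variables, up to row operations and a fractional linear change of the objective. Other transformations exist in degree $O(n^2\binom nm)$. Three consequences hold below the same degree bound. A rational summary of the data that determines the optimal basis has at least $m(n-m)-2$ components. On the Grassmannian of projection matrices, the differential equation of the central path is the only basis-preserving one, up to a scalar factor and one explicit additional field. No dominant rational iteration on the Grassmannian finds the correct stable point from almost every start. If Bürgisser's $L$-conjecture holds, these results extend to short straight-line programs over $\mathbb Q$ of any degree. All results concern formulas without branching.

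**Keywords:** Linear programming, Basis partition, Rigidity, Central path, Grassmannian, Logarithmic vector field.

**AMS subject classification:** 90C05, 14M15, 68Q17.

## 1 Introduction

A common way to solve a numerical problem is to replace the instance, again and again, by an easier instance with the same answer. Root squaring separates the roots of a polynomial, and the matrix sign iteration [10] simplifies a matrix while keeping its invariant subspaces. For linear programming (LP), the transformation in general use is the rescaling of variables. It underlies interior point methods [7], and recent strongly polynomial algorithms also search over rescalings, see [8]. This paper asks whether there is any other.

The question belongs to the framework of Zhao [13], who treats all programs of one size as a single space, the Grassmannian $G(n,m)$. A cubic differential equation $M'=h(M)$, due to Sonnevend, Stoer and Zhao [12], moves every program along its central path. Its attraction regions are the sets of programs with a common optimal basis. In [13, Section 6] it is asked how these regions relate to the geometry of the space, and whether a discrete scheme such as Newton's method can reach the correct stable point. More generally, one would like to know all the ways of moving in the space of LP without changing the answer.

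We determine them up to a degree that is exponential when $m$ and $n-m$ are comparable. Write $\beta=\binom nm$ and let $m,n-m\ge24$. We show that every basis-preserving rational map or polynomial vector field of degree below $\beta^{1/11}/n^C$ is a rescaling. For $n=2m$, this covers every formula made of $o(n/\log n)$ successive rounds of matrix products, inversions and determinants. So LP has no low-degree analogue of root squaring. The bound is correct up to its exponent.

Below the same bound, a program cannot be compressed to fewer than $m(n-m)-2$ numbers that still determine its optimal basis. The attraction regions also determine the differential equation: every basis-preserving field on $G(n,m)$ is a combination of $h$ and one field that only makes a fractional linear change of the objective. Finally, no dominant rational iteration on $G(n,m)$ converges to the correct stable point from almost every start.

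The restrictions are that the formula does not branch and that it is correct on almost every instance. Algorithms that compare, round or pivot are not covered. The degree bounds are unconditional. Their extension to short straight-line programs of high degree is conditional on the $L$-conjecture of Bürgisser [4].

The closest earlier work is [13] and its continuation [14], which study the partition by means of the given flow. Other numerical representations of that flow appear in [1]. The invariance and the algebraic nature of central paths are studied in [2, 5]. Our result on iterations is similar in spirit to McMullen's theorem [9] on polynomial root finding, though the proofs are unrelated. We use logarithmic vector fields in the sense of Saito [11], and Section 4 ends with a functional equation of the kind found in the fundamental theorem of projective geometry. We know of no earlier classification of nonlinear basis-preserving transformations.

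Section 2 relates the boundaries of the regions to the minors of two matrices. Section 3 contains the main argument, on vector fields tangent to all minors, and Section 4 extends it to maps. Section 5 returns to LP, and Section 6 treats the Grassmannian. Some open questions are collected in Section 7.

## 2 Relating optimal bases to minors

Let $d=n-m$. Except in Example 1, we assume $m,d\ge24$. Denote by $\mathcal P$ the vector space of all instances $P=(A,b,c)$ of

$$\min\ c^Tx\quad \text{s.t.}\quad Ax=b,\quad x\ge0,\qquad A\in\mathbb R^{m\times n}.$$

We write $\mathbf 1$ for a vector of ones and $[x]$ for the diagonal matrix with diagonal $x$.

For an $m$-set $B$ with complement $N$, the **region** $\Omega_B$ consists of the instances for which $A_B$ is nonsingular and

$$x_B=A_B^{-1}b>0,\qquad s_N=c_N-A_N^TA_B^{-T}c_B>0 .$$

The regions are open and disjoint, and they cover almost all strictly feasible instances.

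Let $G(n,m)$ be the manifold of symmetric $n\times n$ projection matrices of rank $m$. A point $M$ stands for the instance $(A,A\mathbf 1,\mathbf 1)$, where the rows of $A$ are a basis of the range of $M$. Any strictly feasible instance takes this form after its variables are scaled by a central point and a combination of the rows of $A$ is subtracted from $c$. We call this *centering*. In $G(n,m)$, the region $\Omega_B$ is the attraction region of the coordinate projection $M_B$ for the equation

$$M'=h(M):=M[M\mathbf 1]+[M\mathbf 1]M-2M[M\mathbf 1]M,$$

see [13, proof of Lemma 3.2, and Theorem 3.6]. Below, $\mathcal X$ denotes either $\mathcal P$ or $G(n,m)$.

**Definition 2.1** *A rational map $F$ of $\mathcal X$ to itself is* **basis preserving** *if, for every $B$, it sends almost every point of $\Omega_B$ into $\Omega_B$. A polynomial vector field on $\mathcal X$ is* **basis preserving** *if none of its trajectories meets two different regions.*

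Suppose that $A$ has rank $m$, that $b\ne0$, and that $c$ is not in the row space $U$ of $A$. Put

$$U^-=\{A^Ty: b^Ty=0\},\qquad U^+=U+\mathbb Rc .$$

These subspaces have dimensions $m-1$ and $m+1$. We call $U^-\subset U^+$ the **flag** of the instance. On $G(n,m)$ we have $U^-=U\cap\mathbf 1^\perp$ and $U^+=U+\mathbb R\mathbf 1$.

The flag is unchanged by row operations, by adding rows of $A$ to $c$, and by multiplying $b$ or $c$ by a nonzero number. It is also unchanged by $A\mapsto A+\theta bc^T$. This last operation is the substitution $x\mapsto x/(1+\theta c^Tx)$, which changes the objective by a fractional linear map. Any two instances with the same flag are connected by these operations.

**Definition 2.2** *Two instances are* **equivalent** *if a nonsingular diagonal matrix carries the flag of one to the flag of the other. A map is a* **rescaling** *if it sends almost every instance to an equivalent one. A vector field is a* **rescaling** *if, at almost every point, it moves the flag with the velocity of $e^{\tau[\lambda]}U^\pm$ at $\tau=0$, for some $\lambda\in\mathbb R^n$.*

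The diagonal matrix may depend on the instance, and we do not restrict its signs.

**Example 1:** Let $m=1$. Cubing all entries of $A$ and $c$ preserves the signs of $b/A_i$ and of $c_j-A_jc_i/A_i$, so it is basis preserving. For $n\ge4$ it is not a rescaling, since it changes the cross ratios of the numbers $c_i/A_i$. Maps of this kind are what we will rule out in higher dimensions.

The Plücker coordinates of $U^-$ and $U^+$ are

$$\Delta_S=\det(A_S,b)\quad(|S|=m-1),\qquad \Delta_T=\det\begin{pmatrix}A_T\\ c_T^T\end{pmatrix}\quad(|T|=m+1).$$

Each of them contributes to the boundary of the regions.

**Lemma 2.3** *Let $|S|=m-1$, $B=S\cup\{i\}$, $B'=S\cup\{j\}$ and $T=S\cup\{i,j\}$, with distinct $i,j\notin S$.*

*(i) The product $\Delta_S\Delta_T$ has one sign on $\Omega_B$ and the opposite sign on $\Omega_{B'}$.*

*(ii) Let $\Delta$ be $\Delta_S$ or $\Delta_T$. There is an instance $(A,A\mathbf 1,\mathbf 1)$ at which $\Delta$ is the only vanishing Plücker coordinate, and near which one of the sets $\{\Delta>0\}$, $\{\Delta<0\}$ lies in $\Omega_B$ and the other in $\Omega_{B'}$.*

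We call the instance in (ii) a **wall point**.

**Proof.** Order $T$ as $(S,i,j)$. By Cramer's rule, $x_is_j=\Delta_S\Delta_T/(\det A_B)^2$ in the basis $B$, while $x_js_i=-\Delta_S\Delta_T/(\det A_{B'})^2$ in the basis $B'$. This gives (i).

For (ii), take $A_B=I$ and $c_B=0$, with rows indexed by $B$. If $\Delta=\Delta_S$, choose $b_i=0$, $b_S>0$, $c_N>0$, $A_{ij}<0$ and $c_j$ small. A nearby instance with $x_i>0$ lies in $\Omega_B$. If $x_i<0$, one dual simplex pivot shows that it lies in $\Omega_{B'}$. If $\Delta=\Delta_T$, choose $c_j=0$, the other entries of $c_N$ positive, $b>0$, $A_{ij}>0$ and $b_i$ small, and use a primal pivot.

Generic data subject to these conditions make the other Plücker coordinates nonzero. Both instances are strictly feasible: increase $x_j$ slightly in the first case, or $s_i$ in the second, and then perturb. Centering preserves all the stated properties. □

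Two diagonal scalings, one for each member of the flag, must agree.

**Lemma 2.4** *At almost every point of $\mathcal X$, the inclusion $[\lambda]U^-\subset U^+$ implies $\lambda\in\mathbb R\mathbf 1$.*

**Proof.** The property is a Zariski open condition on flags, and it is invariant under diagonal scaling. By centering, it is enough to exhibit one flag that has it.

Divide an $(m-1)\times(d-1)$ grid into $n-1$ rectangles: cut the first row into single cells, cut the next two rows into two pieces each, and keep the other rows whole. Let $u_lv_l^T$, $l<n$, be their indicator matrices, and let $u_nv_n^T=-\mathbf 1\mathbf 1^T$. Take $U^-$ to be the row space of $(u_1,\dots,u_n)$ and $(U^+)^\perp$ that of $(v_1,\dots,v_n)$. These spaces have dimensions $m-1$ and $d-1$, and they are orthogonal because $\sum u_lv_l^T=0$. The inclusion in question says that $\sum\lambda_lu_lv_l^T=0$, which forces $\lambda_l=\lambda_n$ for all $l$. □

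Let $S_0=\{1,\dots,m-1\}$ and $T_0=\{1,\dots,m+1\}$. Where $\Delta_{S_0}$, respectively $\Delta_{T_0}$, is nonzero, write $U^\pm$ as the row space of $(I,X^\pm)$. Up to sign, the minors of $X^-$ are the ratios $\Delta_S/\Delta_{S_0}$, and those of $X^+$ are the ratios $\Delta_T/\Delta_{T_0}$.

The **cross ratios** of a matrix $(x_{ij})$ are the quotients $x_{ij}x_{kl}/(x_{il}x_{kj})$. Two matrices without zero entries have the same cross ratios exactly when they differ by row and column scalings. For $X^\pm$, such scalings correspond to diagonal scalings of $U^\pm$.

The next lemma lets us treat the entries of $X^\pm$ as independent variables. A rational map is *dominant* if its image has interior points. Preimages of null sets under such a map are null.

**Lemma 2.5** *Fix $\mathcal X$ and a sign $\pm$. There is a dominant rational map $\psi(X,z)$ into $\mathcal X$ with*

$$X^\pm(\psi(X,z))=D_1XD_2,$$

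*where $D_1,D_2$ are diagonal. The maps $\psi,D_1,D_2$ are defined over $\mathbb Q$, have degree $n^{O(1)}$, and can be evaluated in $n^{O(1)}$ operations. Every point at which $X^\pm$ is defined has a real preimage at which these maps are regular and $D_1,D_2$ are identity matrices.*

**Proof.** For $\mathcal P$, use

$$(b,A)=Y\begin{pmatrix}1&0&w^T\\0&I&X\end{pmatrix}\ \text{ with $c$ free},\qquad\text{or}\qquad \begin{pmatrix}A\\c^T\end{pmatrix}=Y(I,X)\ \text{ with $b$ free}.$$

For $G(n,m)$, let $\psi$ be the projection onto the row space of the following matrix $A$.

For the sign $-$, put $x=(-X\xi,\xi)$ and let $A$ consist of $(I,X)[x]$ and one further row $w^T$. The rows of $(I,X)[x]$ are orthogonal to $\mathbf 1$, so they span $U^-$. A given $M$ is obtained from $X=X^-(M)$, $\xi=\mathbf 1$ and $w=M\mathbf 1$.

For the sign $+$, put $s=(I,X)^T\eta$ and $A=Y(I,X)[s]^{-1}$ with $Y\in\mathbb R^{m\times(m+1)}$. The row space of $(I,X)[s]^{-1}$ contains $\mathbf 1$, so it is $U^+$. A given $M$ is obtained from $X=X^+(M)$, $\eta=\mathbf 1$ and a suitable $Y$.

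In each case, $z$ lists the variables other than $X$. □

## 3 Vector fields tangent to all minors

Let $\mathbb K$ be $\mathbb Q$ or $\mathbb R$. We measure a list of polynomials over $\mathbb K$ either by its largest **degree** or by its **length**. The length is the least number of operations $+,-,\times$ that compute the list from the variables and from constants in $\mathbb K$. Fix one of the two measures and call it the *cost*. Rational functions are given by numerators and a common denominator.

Fix $\sigma\ge1$, which will later be the cost of the given map or field. We call an object **cheap** if its cost is at most $n^{O(1)}\sigma$. In both measures, the following constructions preserve cheapness:

- substituting constants, or rational functions of degree and length $n^{O(1)}$;
- taking first partial derivatives;
- forming sums, products and determinants of $n^{O(1)}$ cheap terms (see [3] for determinants without division).

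In particular, by Cramer's rule, the kernel of a cheap matrix of size $n^{O(1)}$ has a basis of cheap polynomial vectors. We nest these constructions only a bounded number of times, so all exponents $O(1)$ are absolute.

**Definition 3.1** *A* **witness** *is a cheap nonzero polynomial in one variable with at least $\beta^{1/11}/n^{O(1)}$ distinct rational roots.*

When the cost is the degree, a witness implies $\sigma\ge\beta^{1/11}/n^{O(1)}$.

In this section, $X$ is an $m'\times d'$ matrix of variables with $m-2\le m'\le m+1$ and $d-2\le d'\le d+1$, and $z$ is a list of $n^{O(1)}$ further variables. Recall that the minors of $X$ are irreducible and pairwise nonproportional.

**Lemma 3.2** *If a cheap nonzero polynomial $f(X,z)$ is divisible by at least $\beta^{1/11}/n^{O(1)}$ minors that have an entry in common, then there is a witness.*

**Proof.** Each of these minors is linear in the common entry. Their roots are distinct rational functions over $\mathbb Q$ of the other entries. Give all other variables rational values at which these roots are defined and distinct and $f$ remains nonzero. □

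Call the first $m_0=\lfloor m'/11\rfloor$ rows and the first $d_0=\lfloor d'/11\rfloor$ columns the *core* rows and columns. Note that $m_0,d_0\ge2$. Let $E_0$ be the set of positions that lie in a core row or in a core column.

Let $\mathcal J$ be the set of pairs $(I,J)$ in which $I$ is a set of core rows, $J$ is a set of core columns, and $|I|=|J|\ge0$. Then

$$|\mathcal J|=\binom{m_0+d_0}{m_0}\ge\beta^{1/11}/n^{O(1)}. \tag{3.1}$$

Indeed, the entropy bounds for binomial coefficients give $\binom{11m_0+11d_0}{11m_0}\le((n+1)|\mathcal J|)^{11}$, and $11m_0$, $11d_0$ differ from $m$, $d$ by bounded amounts.

For a position $e=(i,j)\notin E_0$, consider the Schur complements

$$y_e^{IJ}=x_{ij}-X_{iJ}X_{IJ}^{-1}X_{Ij},\qquad (I,J)\in\mathcal J .$$

**Lemma 3.3** *Fix $e\notin E_0$. If a $\mathbb K$-derivation of $\mathbb K(X)$ annihilates all but fewer than $|\mathcal J|/(m'd')$ of the functions $y_e^{IJ}$, then it annihilates all of them.*

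**Proof.** Regard $\mathbb K(X)$ as the function field of a Grassmannian through the matrix $(I,X)$. Let $\Gamma$ be the set of the $m_0+d_0$ columns of this matrix that correspond to core rows and core columns. Let $H$ be the set of the remaining identity columns other than the $i$-th.

Up to sign, the $y_e^{IJ}$ are the quotients of the Plücker coordinates on $R\cup H\cup\{j\}$ and on $R\cup H\cup\{i\}$, where $R$ runs over the $m_0$-subsets of $\Gamma$. Permutations of $\Gamma$ induce field automorphisms that permute these functions transitively, up to sign.

Suppose that the set $\mathcal N$ of functions that are not annihilated is nonempty. Take a maximal algebraically independent subfamily. It has at most $m'd'$ members. Every translate of it meets $\mathcal N$, because a derivation that annihilates some functions also annihilates everything algebraic over them. Averaging over the permutations gives $1\le m'd'\,|\mathcal N|/|\mathcal J|$, contrary to the assumption. □

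We identify a matrix $V=(v_{ij})$ of polynomials in $(X,z)$ with the derivation $\sum v_{ij}\,\partial/\partial x_{ij}$. It is **tangent** to a minor $\pi$ if $\pi$ divides $V\pi$.

**Theorem 3.4** *Let $V$ be cheap and tangent to every minor of $X$. Then $V$ annihilates all cross ratios of $X$, or there is a witness.*

**Proof.** Suppose that $V$ does not annihilate some cross ratio. After permuting rows and columns, we have $Vu\neq0$ for $u=x_{11}x_{22}/(x_{12}x_{21})$.

*Step 1: the spaces $L(E)$.* Let $E\supset E_0$ be a set of positions, and write $x_E$ for the corresponding variables. A *generator* for $E$ is a vector obtained from $(v_e)_{e\in E}$ by giving values in $\mathbb K$ to all variables other than $x_E$. Generators are cheap. They, and their polynomial combinations, are tangent to every minor contained in $E$. Let $L(E)$ be their span over $\mathbb K(x_E)$.

For $E\subset E'$, restriction to $E$ defines a linear map

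$$L(E')\longrightarrow L(E)\otimes\mathbb K(x_{E'}). \tag{3.2}$$

To see this, regard the restriction of a generator for $E'$ as a polynomial in $x_{E'\setminus E}$. All its values lie in $L(E)$, and hence so do its coefficients.

*Step 2: the positions in $E_0$ determine the rest.* Suppose that some $L(E)$ contains a nonzero vector that vanishes on $E_0$. By Cramer's rule, there is such a vector $g$ that is a cheap polynomial combination of generators. Choose $e=(i,j)$ with $g_e\ne0$.

For $(I,J)\in\mathcal J$, let $\pi$ be the minor on the rows $I\cup\{i\}$ and the columns $J\cup\{j\}$. Its only position outside $E_0$ is $e$. Tangency says that $\pi$ divides $g_e\det X_{IJ}$, so $\pi$ divides $g_e$. By (3.1) and Lemma 3.2, there is a witness.

We may therefore assume that restriction to $E_0$ is injective on every $L(E)$. This remains true after extension of scalars. All maps (3.2) are then injective, so $\dim L(E)$ cannot increase when $E$ grows.

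*Step 3: a block on which the variables separate.* We have

$$\dim L(E_0)\le|E_0|\le\tfrac{21}{121}\,m'd' .$$

Since $m',d'\ge22$, the complement of $E_0$ contains

$$\Big\lfloor\frac{m'-m_0}2\Big\rfloor\Big\lfloor\frac{d'-d_0}2\Big\rfloor\ge\Big(\frac{19}{44}\Big)^2m'd'>\frac{21}{121}\,m'd'$$

disjoint $2\times2$ blocks. Add them to $E_0$ one at a time. The dimension cannot fall at every step. So there are a set $E\supset E_0$ and a block $Z$ disjoint from $E$ with $\dim L(E\cup Z)=\dim L(E)$. For sets between $E$ and $E\cup Z$, the maps (3.2) are then bijective.

Choose a generator $W$ for $E$ with $Wu\ne0$. It has a unique extension $\hat W\in L(E\cup Z)$. For each $e\in Z$, it also has a unique extension in $L(E\cup\{e\})$, and by injectivity the two agree at $e$. With $\mathbb F=\mathbb K(x_E)$, this means that

$$\hat W_e\in\mathbb F(x_e)\qquad\text{for every }e\in Z. \tag{3.3}$$

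Take a basis of $L(E\cup Z)$ consisting of generators, and positions in $E_0$ on which this basis has a nonzero determinant $\omega$. Then $\omega$ is cheap, and $\omega\hat W$ is a polynomial combination of generators.

For $(I,J)\in\mathcal J$, let $\pi^{IJ}$ be the minor formed from $I$, $J$ and the rows and columns of $Z$. Call $(I,J)$ *good* if $\pi^{IJ}$ does not divide $\omega$. For a good pair, $\hat W\pi^{IJ}$ vanishes on $\{\pi^{IJ}=0\}$. If at least $|\mathcal J|/(m'd')$ pairs are not good, Lemma 3.2 applied to $\omega$ gives a witness. We assume the contrary and derive a contradiction.

*Step 4: a functional equation.* Number the positions of $Z$ as $1,2,3,4$, row by row. Fix a good pair and write $y_k=y_k^{IJ}$. Then $y_k-x_k\in\mathbb F$ and

$$\pi^{IJ}=\det X_{IJ}\cdot(y_1y_4-y_2y_3).$$

By (3.3), $f_k=\hat Wy_k/y_k$ is a rational function of $y_k$ alone over $\mathbb F$. Tangency gives

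$$f_1(y_1)+f_4(y_2y_3/y_1)=f_2(y_2)+f_3(y_3).$$

Applying $y_1\,\partial/\partial y_1+y_2\,\partial/\partial y_2$, we obtain $y_1f_1'(y_1)=y_2f_2'(y_2)$. Both sides therefore lie in $\mathbb F$. They are zero, because $1/y$ has no rational antiderivative. Thus

$$\hat Wy_1^{IJ}=\gamma\,y_1^{IJ}\qquad\text{with }\gamma\in\mathbb F. \tag{3.4}$$

Here $\gamma=\partial\hat W_1/\partial x_1$, so $\gamma$ is the same for all good pairs.

*Step 5: conclusion.* Let position $1$ be $(i,j)$, and let $\Theta=\sum_lx_{il}\,\partial/\partial x_{il}$. Then $\Theta y_1^{IJ}=y_1^{IJ}$. Extend $\hat W$ by zero to the remaining positions. By (3.4) and Lemma 3.3, the derivation $\hat W-\gamma\Theta$ annihilates every $y_1^{IJ}$. Hence it annihilates

$$y_1^{\emptyset\emptyset}-y_1^{\{k\}\{l\}}=x_{il}x_{kj}/x_{kl},\qquad k,l\in\{1,2\},$$

and also their alternating product $u$. Since $\Theta u=0$, we get $Wu=0$, contrary to the choice of $W$. □

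## 4 Maps that preserve the vanishing of minors

We now apply Theorem 3.4 to the kernel of a Jacobian. In this section $m'\ge m-1$ and $d'\ge d-1$, so the theorem still applies after one row or one column is deleted.

**Theorem 4.1** *Let $X'(X,z)$ be a cheap $m'\times d'$ matrix of rational functions, none of whose minors is identically zero. Let $\omega\ne0$ be a cheap polynomial. Suppose that $\pi(X')$ vanishes on $\{\pi(X)=0\}$ for every minor $\pi$ that does not divide $\omega$. Then $X'$ and $X$ have the same cross ratios, or there is a witness.*

**Proof.** Multiply $\omega$ by the numerators and the denominator of the entries of $X'$. Call a minor *good* if it does not divide $\omega$. The entries of $X'$ have neither a zero nor a pole along a good minor.

Delete one row or one column, and let $Y$ and $Y'$ be what remains of $X$ and $X'$. Scale these two matrices so that their first rows and columns consist of ones. Let $u$ and $u'$ be the lists of their other entries. The two lists have the same size, and the entries of $u$ are algebraically independent.

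The kernel of the Jacobian of $u'$ with respect to $(X,z)$ has a basis of cheap polynomial vector fields. Let $W$ be one of them, and let $\pi$ be a good minor of $Y$. The corresponding minor $\varphi$ of the scaled $Y'$ is a polynomial in $u'$, so $W\varphi=0$. It vanishes along $\pi$ to a finite order $k\ge1$. Therefore

$$0=W\varphi/\varphi=k\,W\pi/\pi+(\text{a function regular along }\pi),$$

and $\pi$ divides $W\pi$. It follows that $\omega W$ is tangent to all minors of $Y$.

Apply Theorem 3.4, with all variables outside $Y$ as parameters. Unless there is a witness, $Wu=0$. So the kernel of the Jacobian of $u'$ lies in that of $u$. The latter Jacobian has full row rank, so the two kernels are equal. In particular, $u'$ does not depend on $z$ or on the deleted row or column, and it is invariant under row and column scalings of $X$.

The deleted row or column was arbitrary. Hence each cross ratio of $X'$ is a rational function of the corresponding cross ratio of $X$ alone.

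On two rows and three columns, the three cross ratios have the form $v,w,vw$ with $v,w$ independent. Their functions therefore satisfy $\theta_1(v)\theta_2(w)=\theta_3(vw)$. Logarithmic differentiation shows that all three are constant multiples of the same integer power. The same holds on three rows and two columns. So, up to row and column scalings by monomials in the entries of $X$ and $X'$,

$$X'=(\kappa_{ij}x_{ij}^\nu)$$

for one integer $\nu$ and nonzero constants $\kappa_{ij}$.

Fix a $2\times2$ submatrix. It is contained in $\binom{m'+d'-4}{m'-2}-1\ge|\mathcal J|$ minors of order at least three. If none of them is good, Lemma 3.2 gives a witness. Otherwise, let $\pi$ be a good one, of order $r\ge3$, with last row $(x_1,\dots,x_r)$.

Expansion along this row shows that $\sum\alpha'_jx_j^\nu$ vanishes on the hyperplane $\sum\alpha_jx_j=0$, where all $\alpha_j,\alpha'_j$ are nonzero functions of the other rows. Eliminating $x_r$, we find that $(\sum_{j<r}\alpha_jx_j)^\nu$ is a linear combination of $x_1^\nu,\dots,x_{r-1}^\nu$. Mixed terms exclude $\nu\ge2$, and the location of the poles excludes $\nu<0$. If $\nu=0$, then $\pi(X')$ vanishes identically, which is also excluded. Hence $\nu=1$.

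Now the minor of $(\kappa_{ij}x_{ij})$ is a constant multiple of $\pi$. Comparing two terms that differ by a transposition gives $\kappa_{ij}\kappa_{kl}=\kappa_{il}\kappa_{kj}$ on the chosen $2\times2$ submatrix. Its cross ratio is therefore preserved. □

## 5 Rigidity of the basis partition

We say that **hypothesis L** holds if there is a constant $\kappa$ such that every nonzero polynomial in $\mathbb Q[\tau]$ of length $\ell$ has at most $(\ell+1)^\kappa$ distinct rational roots. This is an unproved special case of the $L$-conjecture of [4].

**Definition 5.1** *A rational map or polynomial vector field is* **small** *in either of the following cases:*

*(a) its degree is less than $\beta^{1/11}/n^C$;*

*(b) hypothesis L holds, its coefficients are rational, and its length is less than $\beta^{1/(11\kappa)}/n^C$.*

Here $C$ is an absolute constant, and we take $\kappa\ge1$. We choose $C$ so large that the witnesses produced below cannot exist for a small object. In case (a), they would have more roots than their degree. In case (b), they would contradict hypothesis L.

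**Theorem 5.2** *Let $m,n-m\ge24$, and let $\mathcal X$ be $\mathcal P$ or $G(n,m)$. Every small basis-preserving polynomial vector field on $\mathcal X$ is a rescaling. So is every small basis-preserving rational map of $\mathcal X$ to itself. In particular, this holds unconditionally in degree less than $\binom nm^{1/11}/n^C$.*

**Proof.** Fix a sign, and take $\psi,D_1,D_2$ from Lemma 2.5. A minor $\pi$ of $X$ corresponds to a Plücker coordinate. Consider the preimage, given by Lemma 2.5, of a wall point for this coordinate. There $\pi$ vanishes and its cofactors do not. So $\{\pi=0\}$ is a smooth real hypersurface near that point. Since $\pi$ is irreducible, it divides every polynomial that vanishes on this piece of the hypersurface.

*Vector fields.* Let $V$ be the field, and put

$$\tilde V=D_1^{-1}\,\big((VX^\pm)\circ\psi\big)\,D_2^{-1}.$$

Near the chosen point, $\tilde V\pi$ is a nonvanishing multiple of $\big(V\,\pi(X^\pm)\big)\circ\psi$. This function vanishes where $\pi=0$, since otherwise a trajectory of $V$ would cross from one region into another.

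After clearing denominators, $\tilde V$ is therefore cheap and tangent to all minors. By Theorem 3.4 and the dominance of $\psi$, the field $V$ annihilates all cross ratios of $X^\pm$.

At almost every point, $V$ thus moves $U^-$ and $U^+$ by infinitesimal scalings $[\lambda^-]$ and $[\lambda^+]$. Differentiating $U^-\subset U^+$ gives $[\lambda^--\lambda^+]U^-\subset U^+$. By Lemma 2.4, the two scalings differ by a multiple of the identity, which moves no subspace.

*Maps.* Let $F$ be the map. If $\mathcal X=G(n,m)$, replace $F(M)$ by $(A',A'\mathbf 1,\mathbf 1)$, where $A'$ consists of the first $m$ rows of $F(M)$. These rows are independent for almost all $M\in\Omega_{\{1,\dots,m\}}$, and hence for almost all $M$. So we may assume that $F$ takes values in $\mathcal P$.

Write $(A',b',c')=F\circ\psi$, and let $\Delta'_S,\Delta'_T$ be its Plücker coordinates. By Lemma 2.3(i), none of them is identically zero. Let $\omega$ be the product of the denominator of $F\circ\psi$ and the numerators of $\Delta'_{S_0}$ and $\Delta'_{T_0}$. We verify the hypothesis of Theorem 4.1 for $X'=X^\pm(F\circ\psi)$. Let $\pi$ be a minor that does not divide $\omega$.

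Suppose that the sign is $-$ and that $\pi$ corresponds to $S$. By Lemma 2.3, for each $T\supset S$ the product $\Delta'_S\Delta'_T$ changes sign across a piece of $\{\pi=0\}$. It therefore vanishes on this hypersurface. Assume that $\Delta'_S$ does not vanish there. At a generic point of the hypersurface, the columns $S$ of $\binom{A'}{c'^T}$ are then independent, while all maximal minors containing them are zero. This matrix has rank at most $m$, so $\Delta'_{T_0}$ vanishes. Hence $\pi$ divides $\omega$, a contradiction.

Suppose that the sign is $+$ and that $\pi$ corresponds to $T$. If $\Delta'_T$ does not vanish on $\{\pi=0\}$, the same argument shows that every $\Delta'_S$ with $S\subset T$ does. Since $A'_T$ has rank $m$, Cramer's rule gives $b'=0$ there. So $\Delta'_{S_0}$ vanishes, again a contradiction.

Theorem 4.1 now gives $U^\pm(F(P))=D^\pm U^\pm(P)$ for almost every $P$, where $D^\pm$ are diagonal and rational in $P$. Then $(D^+)^{-1}D^-U^-(P)\subset U^+(P)$. By Lemma 2.4, the matrices $D^-$ and $D^+$ are proportional. □

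Consequently, no small basis-preserving preprocessing step can improve, on a set of positive measure, a condition number that is invariant under equivalence. The next example shows that the degree bound cannot be raised much beyond $\beta$.

**Example 2:** Let $f$ run over all the polynomials $\Delta_S$, $\Delta_T$ and $\det A_B$ on $\mathcal P$, and let $\partial=\partial/\partial A_{11}$. The signs of these polynomials determine the region. The field $(\prod f)\,\partial$ changes none of the signs, so it is basis preserving. So is the map that adds

$$\varepsilon=\Big(1+\sum(\partial f/f)^2\Big)^{-1}$$

to $A_{11}$, because each $f$ is affine in $A_{11}$ and $|\varepsilon\,\partial f|\le|f|/2$. Both have degree $O(n^2\beta)$. Neither is a rescaling, since some cross ratio of $X^+$ is a nonconstant fractional linear function of $A_{11}$.

We turn to maps that change the size of the data. A rational map $\Phi:\mathcal P\to\mathbb R^k$ **determines the optimal basis** if, outside some null set, instances in different regions have different images. No restriction is placed on how the basis is recovered from $\Phi(P)$.

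**Theorem 5.3** *Let $m,n-m\ge24$. If a small rational map $\Phi:\mathcal P\to\mathbb R^k$ determines the optimal basis, then $k\ge m(n-m)-2$.*

**Proof.** The kernel of the Jacobian of $\Phi$ has a basis of cheap polynomial fields. Suppose that a trajectory of one of them leads from one region to another in time $\tau$. The time-$\tau$ map is an analytic diffeomorphism between open subsets of the two regions. By analytic continuation in $\tau$, it preserves $\Phi$ wherever $\Phi$ is defined at both ends. It also preserves null sets, which contradicts the assumption.

These fields are thus basis preserving. By the proof of Theorem 5.2, they are rescalings. The flags form a manifold of dimension $md+n-3$, and the map from instances to flags is generically a submersion. Diagonal scalings account for at most $n-1$ dimensions. So the Jacobian of $\Phi$ has generic rank at least $md-2$. □

For comparison, a simplex tableau has $md+n$ entries.

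## 6 Flows and iterations on the Grassmannian

For $M\in G(n,m)$, put $q=M\mathbf 1$ and $p=\mathbf 1-q$, and define

$$r(M)=pq^T+qp^T .$$

A tangent vector at $M$ is determined by its action on the range $U$ of $M$. This action is a linear map $U\to U^\perp$, the velocity of $U$. For $v\in U$,

$$h(M)v=(I-M)[q]v,\qquad r(M)v=(\mathbf 1^Tv)\,p. \tag{6.1}$$

So $r$ turns $U$ between $U^-$ and $U^+$ and leaves the flag fixed.

**Theorem 6.1** *Let $m,n-m\ge24$. Every small basis-preserving polynomial vector field on $G(n,m)$ has the form $f_1h+f_2r$, with rational functions $f_1$ and $f_2$.*

**Proof.** By Theorem 5.2, at almost every $M$ the field $V$ moves the flag by some $[\lambda]$. Differentiating the relations $U^-\perp\mathbf 1$ and $\mathbf 1\in U^+$ gives

$$\lambda\in(U^-)^\perp\cap U^+=\operatorname{span}\{q,\mathbf 1\}.$$

We may thus take $\lambda=f_1q$. Then $Vv=f_1(I-M)[q]v$ for $v\in U^-$, and $Vv\equiv f_1[q]v$ modulo $U^+$ for $v\in U$. By (6.1), the tangent vector $V-f_1h$ annihilates $U^-$ and maps $U$ into $U^+\cap U^\perp=\mathbb Rp$. It is therefore a multiple of $r$. The coefficients can be chosen rational by Cramer's rule. □

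A discrete rescaling of $G(n,m)$ has to move along the complexified central path. The degree and arithmetic genus of central curves are studied in [5]. We need only the following fact, which we prove with standard tools from [6].

**Lemma 6.2** *For a generic complex flag,*

$$\mathcal C=\{(x,s)\in\mathbb P((U^-)^\perp)\times\mathbb P(U^+):\ x_1s_1=\dots=x_ns_n\}$$

*is a smooth irreducible curve of genus at least two.*

**Proof.** The set $\mathcal C$ is cut out of $\mathbb P^d\times\mathbb P^m$ by $n-1$ equations of bidegree $(1,1)$.

Consider the triples (flag, $x$, $s$) in which the common product is nonzero. Scaling by $x$ identifies their set with the product of an $(n-1)$-dimensional torus and the manifold of flags with $U^-\perp\mathbf 1$ and $\mathbf 1\in U^+$. The latter is a flag manifold of $\mathbf 1^\perp$, of dimension $md-1$. The total dimension is one more than that of the manifold of all flags. By generic smoothness, this part of $\mathcal C$ is a smooth curve.

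Now let the common product be zero. All Plücker coordinates of the flag are nonzero, so $x$ has at most $d$ zeros and $s$ has at most $m$. Hence $x$ is supported exactly on an $m$-set $B$, and $s$ on its complement $N$. Each $B$ gives one such point. There $(x_N,s_B)$ are local coordinates, and the $n-1$ equations have independent differentials.

So $\mathcal C$ is a one-dimensional complete intersection of ample divisors, and in particular it is connected. Its underlying curve is smooth, and hence irreducible. Being a complete intersection that is reduced at some point, it is reduced. By adjunction, its canonical bundle is the restriction of $\mathcal O(m-2,d-2)$. This bundle is ample, so the genus is at least two. □

**Theorem 6.3** *Let $m,n-m\ge24$. There is no small dominant rational map $F$ of $G(n,m)$ to itself whose iterates converge to $M_B$ from almost every point of $\Omega_B$, for every $B$.*

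**Proof.** Suppose that $F$ is such a map. By dominance, for almost every $M$ the convergence property holds at both $M$ and $F(M)$. Their orbits have the same limit, so $F$ is basis preserving. By Theorem 5.2,

$$U^\pm(F(M))=D(M)\,U^\pm(M) \tag{6.2}$$

on a Zariski open set, with $D(M)$ rational, diagonal and nonsingular.

Choose $M_0\in\Omega_B$ whose orbit $(M_j)$ stays in this open set and converges to $M_B$. Require also that its flag $U^\pm$ satisfies Lemma 6.2 and has no zero Plücker coordinate. Almost every $M_0\in\Omega_B$ qualifies, by dominance and centering.

The points of $\mathcal C$ with nonzero product correspond to the vectors $x$, up to scalars, with $[x]U^-\perp\mathbf 1$ and $\mathbf 1\in[x]U^+$. The $m$-dimensional subspaces $U$ between $U^-$ and $U^+$ form a projective line. By (6.2),

$$(x,U)\longmapsto D([x]U)\,x$$

is a rational map from $\mathcal C\times\mathbb P^1$ to $\mathcal C$, where a subspace is identified with its projection matrix. Since $\mathcal C$ has genus at least two, this map does not depend on $U$. For the same reason, it is either constant or an automorphism of finite order.

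Hence $U^+(M_j)$ takes only finitely many values, none with a zero Plücker coordinate. But $U^+$ is continuous at $M_B$, and $U^+(M_B)$ is spanned by $\mathbf 1$ and the unit vectors indexed by $B$. Its Plücker coordinate on any set containing two indices outside $B$ is zero. This contradicts $M_j\to M_B$. □

This answers the question on Newton's method in [13, Section 6.2] negatively, for every implementation that is a small dominant rational map of $G(n,m)$. The same applies to Euler's scheme, even when its step length is a rational function of $M$, provided the resulting map is small and dominant.

## 7 Remaining questions

### 7.1 The exact threshold

On $\mathcal P$, the least degree of a basis-preserving transformation that is not a rescaling lies between $\beta^{1/11}$ and $\beta$, up to powers of $n$. The exponent $1/11$ comes from the crude count in Step 3 of Theorem 3.4. Is the true exponent $1$?

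### 7.2 Short programs of high degree

By Example 2, removing hypothesis L from Definition 5.1(b) would give a superpolynomial lower bound on the length of an explicit product of minors. Some hypothesis is therefore to be expected. Can hypothesis L be replaced by a separation of complexity classes?

### 7.3 Larger classes of transformations

Our proofs use rational functions in an essential way. We do not know whether Theorem 5.2 survives when square roots or eigenvalue computations are allowed. Unlimited branching destroys it, since a map can then solve the program and return a fixed instance with the same optimal basis. How many comparisons are needed before a substantial compression of the data becomes possible?
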